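# Tight Depth Bounds for Interpreting SUBLEQ with Categorical Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALTA language of Shaw et al. (2025) yields a Transformer that interprets SUBLEQ at three layers per instruction. We determine, up to constant factors, how far this can be improved by ALTA programs with *categorical* attention, in which a head's output can be used only if the head selects exactly one position. Width and the number of transition rules are unrestricted. With a fixed number of heads and $P\ge N$ positions, executing $T$ instructions on $N$ memory cells takes

$$\Theta\left(\min\left\{\frac{T\log N}{\log P}+\log T,\ \log N\right\}\right)$$

layers. If the code does not modify itself and $P\ge N^2$, the first term drops to $T/\log P$. Self-modifying code can therefore require exponentially more layers. With any number $H$ of heads and polynomially many positions, the optimal depth is $\Theta(\min\{T,\lceil\log_{H+1}N\rceil\})$. The lower bounds are unconditional. They do not cover attention that averages over positions or breaks ties between them.

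## 1 Introduction

Many computations that look sequential have shallow Transformer implementations. A finite automaton can be run for $T$ steps in $O(\log T)$ layers (Liu et al., 2023; Merrill & Sabharwal, 2025), and a chain of $T$ pointers can be followed in as few (Sanford et al., 2024). Interpreters for general programs are much slower. For the one-instruction language SUBLEQ, Giannou et al. (2023) spend nine layers per instruction. Shaw et al. (2025) use their language ALTA to reduce this to three, while also allowing code that modifies itself. Could a larger model execute $T$ instructions in $o(T)$ layers? If so, which resource has to grow?

We answer these questions for the class of programs to which the ALTA interpreter belongs, those whose attention heads are all categorical. Such a program can grow by adding variables and transition rules, padding positions, or heads. We leave the first resource unlimited and measure what the other two provide.

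First, padding helps only logarithmically. With a fixed number of heads, $P$ positions support $\Theta(\log P/\log N)$ instructions per layer on a memory of $N$ cells. This rate governs the depth between a floor of order $\log T$ and a ceiling of order $\log N$, at which a single position can collect the whole memory. In particular, with polynomial padding and $T\le\log N$, three layers per instruction is optimal up to a constant factor.

Second, with polynomial padding, extra heads only lower the ceiling. One of two simple methods is always optimal up to a constant factor: execute the instructions one at a time, or collect the whole memory and look up the answer.

Our bounds also measure the cost of the feature that Shaw et al. added. Without self-modification, and given $P\ge N^2$ positions, the rate is higher by a factor of $\Theta(\log N)$. For $T=\log N$, $P=N^2$ and a fixed number of heads, the optimal depth is $\Theta(\log\log N)$ without self-modification and $\Theta(\log N)$ with it.

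Our contributions, all for categorical programs, are:

- We determine the optimal depth of a SUBLEQ interpreter in three settings, up to constant factors. (Section 3)
- We construct interpreters that attain these depths. (Section 4)
- We prove the matching lower bounds with a computation on which pointer doubling fails, regardless of width. (Appendix A)

## 2 Framework

Here we describe the programs we consider and the task they solve. Logarithms are base 2 unless indicated, and $[w]=\{1,\dots,w\}$.

### 2.1 Categorical Programs

**States.** A program runs on at most $P$ positions, numbered from 0. The *state* of a position is the assignment to its variables, excluding the head outputs, which ALTA clears after each layer. The initial state depends only on the position's index and token.

**Self-Attention.** For each position $p$, each of $H$ heads selects a set of positions. Whether $p'$ is selected depends only on $p$, $p'$ and their states. If exactly one position is selected, we call it the *source*, and the head outputs a value determined by its state. Otherwise the output is *undefined*.

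**MLP Function.** The new state is a function of the old state and the head outputs. A position that has halted keeps its state. ALTA raises an exception when an undefined value is used. We need only the following consequence of that rule.

**Definition 1 (categorical program).** A program with heads of the above kind is *well formed* on an input if every new state is the same whatever values are substituted for the undefined head outputs. A *categorical program* for a task is such a program that is well formed on every input of the task.

Our lower bounds use nothing else about ALTA. They allow arbitrary state sets, selection predicates, positional encodings and masks, and they do not assume weight sharing.

### 2.2 SUBLEQ

The machine (Mavaddat & Parhami, 1988) has cells $m_0,\dots,m_{N-1}$, holding integers in $[-N,N]$, and a counter $\mathrm{pc}$ that starts at 0. One step has three parts:

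1. Fetch $(A,B,C)=(m_{\mathrm{pc}},m_{\mathrm{pc}+1},m_{\mathrm{pc}+2})$.
2. Set $m_B\leftarrow m_B-m_A$.
3. Set $\mathrm{pc}\leftarrow C$ if the new $m_B$ is at most 0, and $\mathrm{pc}\leftarrow\mathrm{pc}+3$ otherwise.

The machine halts, and changes no further, when a step would access a cell that does not exist. We consider only initial memories whose values stay in range for $T$ steps. A run is *non-modifying* if no cell is both written and fetched as part of an instruction.

A *$T$-step interpreter* receives $m_p$ at each position $p<N$ and a fixed padding token elsewhere. At each position $p<N$ it must output the value of cell $p$ after $T$ steps. The program may depend on $T$, $N$ and $P$.

**Definition 2 (optimal depth).** $D_H(T,N,P)$ is the least number of layers of a categorical $T$-step interpreter with $H$ heads and at most $P$ positions. $D^{\mathrm{nm}}_H(T,N,P)$ is the same quantity when only non-modifying runs need to be handled.

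## 3 Expressibility and Its Limits

We summarize the results and the idea behind them here. Appendix A contains the formal statements and the proofs of the lower bounds.

### 3.1 Optimal Depth

**Theorem 1 (Informal).** *With a fixed number of heads and $P\ge N$ positions, the best categorical interpreter has $\Theta(\min\{T\log N/\log P+\log T,\ \log N\})$ layers.*

**Theorem 2 (Informal).** *With a fixed number of heads and $P\ge N^2$ positions, the best categorical interpreter for non-modifying runs has $\Theta(\min\{T/\log P+\log T,\ \log N\})$ layers.*

**Theorem 3 (Informal).** *With any number $H$ of heads and polynomially many positions, the best categorical interpreter has $\Theta(\min\{T,\lceil\log_{H+1}N\rceil\})$ layers.*

Classical lower bounds for parallel machines with unlimited local computation track a quantity, such as sensitivity or polynomial degree, that grows by a bounded factor per step (Cook et al., 1986; Roughgarden et al., 2018). A run of $T$ instructions reads at most $5T$ cells, so such arguments give bounds logarithmic in $T$. With unlimited processors this is the truth: Nisan (1991) showed that exclusive-write time is then the logarithm of decision tree depth, up to a constant factor. Theorem 1 takes that form when $P\ge N^T$, and it also determines the depth for every smaller $P$.

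Bounds linear in the number of sequential steps are known under other restrictions. Nisan & Bar-Yossef (1997) prove one for short pointer chains when concurrent reads are forbidden. Chung et al. (2020) prove a nearly linear one for massively parallel machines with bounded memory, relative to a random oracle. Chen et al. (2024) prove one for a constant number of compositions in decoder-only Transformers of limited width. Our setting allows concurrent reads, bidirectional attention and unlimited width, and it has no oracle. For polynomial-size circuits, the depth bounds for paths of length $T$ are at most logarithmic in $T$ (Rossman, 2014; Chen et al., 2016), since paths can be followed by doubling.

### 3.2 Why Doubling Fails

Doubling works because a later part of a computation can be prepared in advance for every state in which it might begin. We use a computation with too many such states. It keeps $w$ pointers, reads $w$ cells in each round, and mixes their values to obtain the next pointers.

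We trace which cells have reached each position through attention. A position that lacks many of the cells visited in one round is very unlikely to hold many of those visited in the next. Merging the contents of a few positions cannot overcome this, so the program advances by at most one round per layer. Sparse mixing makes a round cost only $O(\log P/\log N)$ instructions, which gives the tight dependence on $P$.

The strategy of tracking how much of a hidden structure each node depends on, and of examining part of a node with many inputs, follows Rossman's (2008) lower bound for cliques.

## 4 Constructions and Analysis

Any function on a finite set of assignments can be written as transition rules, and a counter lets a weight-shared program act differently in each layer. We therefore describe only the communication. A position *reads* position $p'$ by issuing the query $p'$ while every position uses its index as its key. A list of bounded length is sent as one categorical value.

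### 4.1 Sequential Execution

Every position keeps $\mathrm{pc}$. Using one head, all positions read $A$, $B$, $C$, $m_A$ and $m_B$ in five layers. Position $B$ then updates its cell, and all positions update $\mathrm{pc}$. This takes $5T$ layers and $N$ positions. It is a one-head version of the interpreter of Shaw et al. (2025).

### 4.2 Collecting the Memory

Suppose each position $p$ holds the $(H+1)^t$ consecutive cells starting at $p$, with addresses taken modulo $N$. Head $h$ reads position $p+h(H+1)^t \bmod N$, after which $p$ holds $(H+1)^{t+1}$ cells. After $\lceil\log_{H+1}N\rceil$ layers every position knows the whole memory, and the last MLP function outputs the answer.

### 4.3 Speculating on Addresses

Trying all outcomes of a block of steps is a standard way to trade size for depth (Dymond & Tompa, 1985; Williams, 2011). We implement it with one head. Let $k\ge8$ be a power of two, and index $N^k$ positions by tuples of addresses $(A_1,\dots,A_k)$. The first $N$ positions also keep their own cells.

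**Initialization.** Each position first reads cell $A_1$. Once it holds the values at its first $2^t$ addresses, it reads the position whose tuple is its own rotated left by $2^t$. After $1+\log k$ layers it holds all $k$ values.

**Execution.** Let $g=\lfloor k/5\rfloor$. The next $g$ steps, or all remaining steps if there are fewer, read a sequence of at most $k$ addresses. Pad this sequence with zeros to length $k$.

Each position simulates these steps on its own copies and gives up as soon as the sequence departs from its tuple. Its simulation is correct up to that point, so exactly one position succeeds. That position sets its key to 1 and all others set theirs to 0. Every position then queries 1, receives the list of writes and the new counter, and updates its copies.

The total is $1+\log k+\lceil T/g\rceil$ layers. A state consists of a step counter and $O(k)$ machine words, so the number of rules is polynomial in $N^k$ and $T$.

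### 4.4 Speculating on Branches

In a non-modifying run, the next instruction is determined by the current one and a single branch bit. Let $k$ be a power of two, and index $N2^k$ positions by pairs $(u,\beta)$, where $u$ is an address and $\beta\in\{0,1\}^k$.

The *path* of $(u,\beta)$ is the sequence of $k$ instructions in the initial memory that starts at $u$ and jumps at step $s$ exactly when $\beta_s=1$. It ends early if the machine would halt.

**Initialization.** In five layers, each position reads its first instruction and the values of the two operands. Suppose it holds this information for $2^t$ instructions, after which its path continues at $u'$. It then reads position $(u',\beta')$, where $\beta'$ is $\beta$ rotated left by $2^t$, and obtains the next $2^t$. A position whose path has ended reads itself.

**Execution.** Each position with $u=\mathrm{pc}$ simulates its path on its copies of the operands, stopping if $T$ steps have been completed in total. It gives up at the first branch that disagrees with $\beta$. It succeeds if all branches agree and all unused bits of $\beta$ are zero.

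Fetched cells are never written, so exactly one position succeeds. Its writes and new counter are broadcast as in Section 4.3. If $\mathrm{pc}$ is not an address, all positions know that the machine has halted and ignore the head. The total is $5+\log k+\lceil T/k\rceil$ layers.

## 5 Discussion

**Limitations.** The lower bounds rely on Definition 1. They do not apply to numerical heads that average several values, to hard attention that breaks ties, or to heads that report an empty selection. The constructions are statements about expressibility, and those of Sections 4.2 and 4.4 can need superpolynomially many rules.

For programs of polynomial size, the optimal depth may well exceed $\log N$ on long runs. Proving this would be difficult. With one position per gate, two heads evaluate a circuit of fan-in two at one layer per level. A superlogarithmic bound for $T\le N$ against all programs of polynomial size and padding would therefore place a polynomial-time problem outside nonuniform $\mathsf{NC}^1$. Roughgarden et al. (2018) identify the same barrier for massively parallel computation.

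**Opportunities.** Padding and looping are often studied through the complexity classes they yield (Svete et al., 2026). Our results give a quantitative trade-off between the two for one type of attention. Two cases remain open even for this type: many heads combined with superpolynomial padding, and non-modifying code with little or no padding.

## A Theoretical Analysis of Categorical Interpreters

### A.1 Read Sets

Fix a categorical program. A *route* from position $p$ at layer $t$ is a word $(h_t,\dots,h_1)\in\{0,\dots,H\}^t$. On input $x$, we follow it from $p$ for $s=t,\dots,1$. If $h_s=0$ we stay in place. Otherwise we move to the source of head $h_s$ for the current position at layer $s$. The route *fails* if that head is undefined.

**Definition 3 (read set).** $E_{t,p}(x)$ is the set of endpoints of the routes that do not fail. For $t\ge1$ and $S\subseteq[H]$, the set $E^S_{t,p}(x)$ is defined in the same way using only routes with $h_t\in S\cup\{0\}$.

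Thus $E_{0,p}=\{p\}$, $E_{t,p}=E^{[H]}_{t,p}$, and $|E_{t,p}|\le(H+1)^t$. Moreover,

$$E^S_{t,p}(x)\text{ is a union of at most }|S|+1\text{ read sets of layer }t-1.\tag{1}$$

**Lemma 1.** *Let the program be well formed on $x$ and $x'$.*

*(a) If $x$ and $x'$ agree on $E_{t,p}(x)$, then $p$ has the same state after layer $t$ on both.*

*(b) If they agree on $E^S_{t,p}(x)$, then every route with $h_t\in S\cup\{0\}$ that fails on neither input has the same endpoint on both.*

*Proof.* We use induction on $t$. For $t=0$, part (a) is immediate, and the empty route always ends at $p$.

Let $t\ge1$, and let the inputs agree on $E^S_{t,p}(x)$. Consider $p$ and the sources on $x$ of its defined heads in $S$. By (a) for $t-1$, these positions have the same states after layer $t-1$ on both inputs. Each such source is therefore still selected on $x'$. Hence a head in $S$ that is defined on both inputs has the same source and the same output. Applying the induction hypothesis to the rest of the route proves (b).

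For (a), take $S=[H]$. Assign to each head its output on $x$ if it is defined there, otherwise its output on $x'$ if it is defined there, and otherwise any value. This assignment extends the defined outputs on both inputs. The old states of $p$ agree, so by Definition 1 the new states agree. ∎

### A.2 The Hard Computation

**Definition 4 (chase).** Let $q$ be prime, and let $M$ be a $w\times w$ matrix of nonnegative integers. A *chase with $R$ rounds* has data $x[r,j,a]\in\{0,\dots,q-1\}$ for $r\in[R]$, $j\in[w]$ and $0\le a<q$. Starting from $a_1=(0,\dots,0)$, define

$$v_{r,j}=x[r,j,a_{r,j}],\qquad a_{r+1}=Mv_r \bmod q.$$

Its *result* is $\sigma=\sum_j v_{R,j}\bmod q$.

We call $(r,j,a_{r,j})$ the $j$th *visited cell* of round $r$. Its location depends only on the data of earlier rounds. A set of positions *hits* $j$ in round $r$ if it contains this cell, and *misses* $j$ otherwise.

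**Lemma 2.** *Suppose the row sums of $M$ are bounded by a constant. There is SUBLEQ code, independent of the data, that halts with $\sigma$ in a designated cell after $O(Rw)$ steps. There is also non-modifying code that does so after $O(Rw\log q)$ steps. Both run without overflow whenever $N$ is at least a sufficiently large constant times $Rwq$.*

*Proof.* An instruction whose jump target is the next instruction is a plain subtraction. Subtracting a cell from itself clears it. To add cell $A$ to cell $B$, subtract $A$ from a zero scratch cell, subtract that cell from $B$, and clear it again. Copying, unconditional jumps and comparisons with stored constants likewise take $O(1)$ steps. So does addition modulo $q$, by one comparison and one conditional subtraction.

We unroll the $R$ rounds. Computing $Mv_r$ takes $O(w)$ steps per round, and computing $\sigma$ takes $O(w)$ more. It remains to implement the $Rw$ table lookups.

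With self-modification, compute the address of the required cell and copy it into the first operand of a later instruction. This takes $O(1)$ steps. Without self-modification, branch on $a_{r,j}$ through a balanced tree of comparisons, each leaf of which copies one fixed cell and jumps to the continuation. This takes $O(\log q)$ steps and $O(q)$ instructions per lookup.

Code, constants and data occupy $O(Rwq)$ cells. Every value is, up to sign, an address or an integer below $2q$. ∎

From now on, the input consists of this fixed code and independent uniform data. The next lemma shows that a read set rarely skips a round.

**Lemma 3.** *Fix $t\ge1$, $p$, $S$ and $r<R$. Let $I,J\subseteq[w]$ have size $k$, and suppose the submatrix $M[J,I]$ is invertible modulo $q$. Then*

$$\Pr\left[E^S_{t,p}\text{ misses all of }I\text{ in round }r\text{ and hits all of }J\text{ in round }r+1\right]\le\left(\frac{(H+1)^t}{q}\right)^k.$$

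*Proof.* Condition on the data of the rounds before $r$. This determines the set $F$ of visited cells of round $r$ with indices in $I$. Condition also on every other cell outside $F$. There remain $q^k$ equally likely inputs.

Let $\mathcal Y$ consist of those remaining inputs $x$ for which $E^S_{t,p}(x)$ avoids $F$. Any $x,x'\in\mathcal Y$ agree on $E^S_{t,p}(x)$. By Lemma 1(b), each route with $h_t\in S\cup\{0\}$ has at most one endpoint as the input ranges over $\mathcal Y$. Therefore

$$U=\bigcup_{x\in\mathcal Y}E^S_{t,p}(x)$$

has at most $(H+1)^t$ elements. The set $U$ is fixed by the conditioning.

If the event occurs, then the visited cells of round $r+1$ with indices in $J$ all lie in $U$. Since $M[J,I]$ is invertible, their addresses $(a_{r+1,j})_{j\in J}$ are independent and uniform. Each of these cells lies in $U$ with probability at most $|U|/q$. ∎

**Lemma 4.** *Fix $L$ and $p$. With probability at most $w/q$, position $p$ outputs $\sigma$ after layer $L$ while $E_{L,p}$ misses some index in round $R$.*

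*Proof.* Fix $j$. Condition on the earlier rounds, and then on all cells other than the $j$th visited cell of round $R$. The $q$ remaining inputs have distinct results. By Lemma 1(a), those on which $E_{L,p}$ misses $j$ all give the same output, so at most one of them gives the correct output. Sum over $j$. ∎

### A.3 Mixing Matrices

The first matrix is sparse, so a round costs $O(w)$ steps even when $w$ grows. It comes from the usual random construction of expanders (Pinsker, 1973).

**Lemma 5.** *Let $k\ge1$, $\Delta=12(H+1)$ and $w=4\Delta k$. There is a $w\times w$ zero-one matrix $M$, with at most $\Delta$ ones per row, that has the following property. For all $X,Y\subseteq[w]$ with $|X|\le w/4$ and $|Y|\ge12k$, there are sets $I\subseteq[w]\setminus X$ and $J\subseteq Y$ of size $k$ such that $M[J,I]$ is invertible modulo every prime.*

*Proof.* Choose independent uniform permutations $\pi_1,\dots,\pi_\Delta$ of $[w]$. Let row $j$ have ones in the columns $\Gamma(j)=\{\pi_1(j),\dots,\pi_\Delta(j)\}$, and write $\Gamma(Y)=\bigcup_{j\in Y}\Gamma(j)$. For $|Y|\ge12k$ and $|Z|<w/2$,

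$$\Pr[\Gamma(Y)\subseteq Z]\le2^{-\Delta|Y|}\le2^{-3w}.$$

There are at most $4^w$ pairs $(Y,Z)$. Some choice of permutations therefore has $|\Gamma(Y)|\ge w/2$ whenever $|Y|\ge12k$.

Given $X$ and $Y$, choose for $s=1,\dots,k$ a row $j_s\in Y$ and a column

$$i_s\in\Gamma(j_s)\setminus\big(X\cup\Gamma(j_1)\cup\dots\cup\Gamma(j_{s-1})\big).$$

This is possible because the excluded set has at most $w/4+(k-1)\Delta<w/2$ elements. The chosen rows and columns form a triangular matrix with ones on the diagonal. ∎

The second matrix is dense, and we use it only for constant $w$.

**Lemma 6.** *Fix $w$, and let $M_{j,i}=j^i$ for $i,j\in[w]$. For every sufficiently large prime $q$, all square submatrices of $M$ are invertible modulo $q$.*

*Proof.* By Descartes' rule of signs, a nonzero real polynomial with at most $k$ monomials has fewer than $k$ positive roots. Hence every $k\times k$ minor is a nonzero integer. Take $q$ larger than the absolute values of all the minors. ∎

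### A.4 One Round per Layer

In the rest of the appendix, $q$ is a prime in $[\sqrt N,2\sqrt N]$. Consider a categorical program with $L\ge1$ layers and at most $P$ positions, where $P\ge N$. Suppose it is well formed on all inputs of a chase, and that

$$R=L+1,\qquad (H+1)^L\le q^{1/4}.\tag{2}$$

The bound of Lemma 3 is then at most $q^{-3k/4}$ for every $t\le L$.

**Lemma 7.** *Fix $H$. Let $k=\lceil6\log_qP\rceil$, and take $w$ and $M$ from Lemma 5. For large $N$, under (2), any given position outputs $\sigma$ with probability at most $w/q+1/P$.*

*Proof.* For $1\le t\le L$, call $(t,p)$ *bad* if $E_{t,p}$ hits at most $w/4$ indices in round $t$ and at least $12k$ in round $t+1$. For each possible pair $(X,Y)$ of sets of hit indices, choose $I$ and $J$ by Lemma 5 and apply Lemma 3. This gives

$$\Pr[(t,p)\text{ is bad}]\le4^wq^{-3k/4}\le q^{-k/2}\le P^{-3},$$

since $4^{4\Delta}\le q^{1/4}$ for large $N$. There are at most $LP\le P^2$ pairs, so with probability at least $1-1/P$ none is bad.

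Suppose none is bad. We claim that for all $0\le t\le L$ and all $p$, the set $E_{t,p}$ hits fewer than $12k$ indices in round $t+1$. This holds for $t=0$, because $|E_{0,p}|=1$. If it holds for $t-1$, then by (1) the set $E_{t,p}$ hits at most $(H+1)\cdot12k=w/4$ indices in round $t$. Since $(t,p)$ is not bad, the claim holds for $t$.

Thus every $E_{L,p}$ misses an index in round $R$, and Lemma 4 completes the proof. ∎

With many heads, one position can collect an entire round in a single layer. We handle this by examining only a few of its heads at a time.

**Lemma 8.** *Fix an integer $c\ge1$, and let $P\le N^c$. Let $k=4c+4$ and $w=k^2+k$, and take $M$ from Lemma 6. For large $N$ and every $H$, under (2), any given position outputs $\sigma$ with probability at most $(w+4^w)/q$.*

*Proof.* For $1\le t\le L$ and $|S|\le k$, call $(t,p,S)$ *bad* if $E^S_{t,p}$ misses at least $k$ indices in round $t$ and hits at least $k$ in round $t+1$. By Lemmas 3 and 6, this has probability at most $4^wq^{-3k/4}$. The number of triples is at most

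$$LP(H+1)^k\le q^{1+2c+k/4}.$$

So some triple is bad with probability at most $4^wq^{1+2c-k/2}=4^w/q$.

Suppose none is bad. We claim that every $E_{t,p}$ with $t\le L$ hits fewer than $k$ indices in round $t+1$. This holds for $t=0$. Assume it holds for $t-1$ but fails for $E_{t,p}$.

Choose $k$ of the hit cells in round $t+1$ and one route to each. Let $S$ be the set of nonzero first letters of these routes. Then $|S|\le k$, and $E^S_{t,p}$ hits at least $k$ indices in round $t+1$. By (1) and the induction hypothesis, it hits at most $(k+1)(k-1)$ indices in round $t$, so it misses at least $k$. Thus $(t,p,S)$ is bad, a contradiction.

The claim for $t=L$ and Lemma 4 complete the proof. ∎

### A.5 Main Theorems

**Theorem 1 (Formal).** *Fix $H\ge1$. For all sufficiently large $N$, all $T\ge2$ and all $P\ge N$,*

$$D_H(T,N,P)=\Theta\left(\min\left\{\frac{T\log N}{\log P}+\log T,\ \log N\right\}\right).$$

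**Theorem 2 (Formal).** *Fix $H\ge1$. For all sufficiently large $N$, all $T\ge2$ and all $P\ge N^2$,*

$$D^{\mathrm{nm}}_H(T,N,P)=\Theta\left(\min\left\{\frac{T}{\log P}+\log T,\ \log N\right\}\right).$$

**Theorem 3 (Formal).** *Fix an integer $c\ge1$. For all sufficiently large $N$, all $T\ge2$, all $H\ge1$ and all $N\le P\le N^c$,*

$$D_H(T,N,P)=\Theta\left(\min\left\{T,\ \lceil\log_{H+1}N\rceil\right\}\right).$$

The implied constants and the threshold on $N$ depend only on $H$ in Theorems 1 and 2, and only on $c$ in Theorem 3.

All three proofs use the following elementary bound. Let $T'=\min\{T,\lfloor N/5\rfloor\}$. Consider non-modifying code that subtracts $T'$ distinct zero-one cells from an accumulator and halts. Changing any one of these cells changes the result. By Lemma 1(a), the accumulator's read set contains them all, so an interpreter with $L$ layers satisfies

$$(H+1)^L\ge\min\{T,\lfloor N/5\rfloor\}.\tag{3}$$

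In particular, $L\ge1$.

### A.6 Proof of Theorem 1

Write $\lambda=\log P/\log N\ge1$.

**Upper bound.** Section 4.2 gives $O(\log N)$ layers. If $\lambda<8$, Section 4.1 gives $5T=O(T/\lambda)$ layers. Otherwise, use Section 4.3 with $k$ the largest power of two that is at most $\min\{\lambda,8T\}$. This needs $N^k\le P$ positions and $O(T/\lambda+\log T)$ layers.

**Lower bound.** Let an interpreter have $L$ layers. If $T\ge N^{1/4}$, then (3) gives $L=\Omega(\log N)$, which suffices. The same conclusion holds if $(H+1)^L>q^{1/4}$. So assume that $T<N^{1/4}$ and $(H+1)^L\le q^{1/4}$. By (3), $L=\Omega(\log T)$, and it remains to show that $L=\Omega(T/\lambda)$.

Take the chase of Lemma 7, with $R=L+1$ and $w=O(\lambda)$. By Lemma 2, its code halts within $\kappa(L+1)\lambda$ steps, where $\kappa$ depends only on $H$.

Suppose that $\kappa(L+1)\lambda\le T$. Then $Rwq=O(N^{3/4})$, so the instance fits in memory, and the interpreter must output $\sigma$ for all data. By Lemma 7 it does so with probability at most $w/q+1/P=O(N^{-1/4})$, a contradiction. Hence $\kappa(L+1)\lambda>T$. Since $L\ge1$, we obtain $L>T/(2\kappa\lambda)$. ∎

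### A.7 Proof of Theorem 2

**Upper bound.** Section 4.2 again gives $O(\log N)$ layers. Alternatively, use Section 4.4 with $k$ the largest power of two that is at most $\min\{T,\tfrac12\log P\}$. Since $N\le\sqrt P$, this needs $N2^k\le P$ positions. It takes $O(T/\log P+\log T)$ layers.

**Lower bound.** Inequality (3) was proved with non-modifying code. As in Section A.6, we may therefore assume that $T<N^{1/4}$ and $(H+1)^L\le q^{1/4}$, and we have $L=\Omega(\log T)$.

Encode the chase of Lemma 7 with the non-modifying code of Lemma 2. It halts within $O(Rw\log q)$ steps, which is at most $\kappa(L+1)\log P$ for a constant $\kappa$ depending only on $H$. If this were at most $T$, the instance would fit in memory and Lemma 7 would give the same contradiction. Hence $L>T/(2\kappa\log P)$. ∎

### A.8 Proof of Theorem 3

**Upper bound.** Use the better of Sections 4.1 and 4.2.

**Lower bound.** Let an interpreter have $L$ layers. If $(H+1)^L>q^{1/4}$, then $L>\tfrac18\log_{H+1}N$. Together with $L\ge1$, this gives $L=\Omega(\lceil\log_{H+1}N\rceil)$.

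Otherwise, take the chase of Lemma 8 with $R=L+1$. Here $R=O(\log N)$, and $w$ and $M$ depend only on $c$. By Lemma 2, the instance fits in memory and halts within $\kappa(L+1)$ steps, where $\kappa$ depends only on $c$. By Lemma 8, the interpreter outputs $\sigma$ with probability $O(N^{-1/2})$. A correct interpreter must therefore have $\kappa(L+1)>T$, and so $L>T/(2\kappa)$. ∎
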